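# Robust Lot Sizing with Lost Sales: Randomization Offsets Fixed Costs for One Product but Not for Many

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer serves known demands over $T$ periods, subject to holding costs and storage limits. Each period's ordering cost is revealed when that period begins. It may be any concave function with a unit cost of at least $m$, so fixed costs and incremental quantity discounts are included. Unmet demand costs $M$ per unit. We give a randomized policy whose expected regret, against any cost sequence fixed in advance, is at most $(M-m)(1-1/T)^T$ per unit of demand. This is the minimax regret of one-way trading *without* fixed costs, so it is optimal in the worst case. The same construction attains the frictionless competitive ratio.

Let $\theta=M/m$. If shortages are forbidden, prices lie in $[m,M]$ and the fixed cost is constant, the best worst-case randomized ratio is $\sqrt{\theta/2}+O(\theta^{1/4})$.

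The conclusion reverses when many products share a fixed cost. If that cost is large for one product and small for the portfolio, and the horizon is long, the minimax regret per unit tends to $(M-m)/2$ and the optimal ratio tends to $\sqrt\theta$, even with randomization. For selling $d$ assets with $d\le\theta\le d\,2^{\sqrt d}$, the optimal randomized ratio under the worst shared cost and horizon is $\Theta(\sqrt d\,\log(2\theta/d))$.

*Keywords:* Robust optimization; One-way trading; Lot sizing; Fixed cost; Minimax regret

## 1. Introduction

A firm that buys a storable good at fluctuating prices must decide when to order and how much. If it needs a single batch by a single deadline, this is one-way trading. When only the price range $[m,M]$ is known and trading is frictionless, the minimax regret per unit is $(M-m)(1-1/T)^T$ (Wang et al. (2016)). The optimal policy hedges by splitting the batch into many small trades, which a fixed cost per order makes expensive.

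Wang et al. (2023) study this conflict for one batch and deterministic policies. They solve the two-period case and bound the regret for longer horizons. As a next step, they propose an analytical solution of online inventory control with procurement and holding costs. That problem has a new difficulty. The online and offline buyers group demands into different, overlapping orders, so their fixed costs cannot be matched one for one.

This paper determines the worst-case minimax regret of that inventory problem when demand is known and shortages cost $M$ per unit. Our main result, Theorem 1, is that a randomized buyer can give every unit of demand the guarantee it would have in its own frictionless one-way trading problem. This holds for all demands, linear holding costs and storage limits, and for concave ordering costs that change arbitrarily over time. It is exact at every horizon and covers both regret and competitive ratio. When shortages are forbidden and the fixed cost is constant, the same method gives the sharp leading term of the worst-case randomized ratio (Theorem 2).

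Our second contribution is to show where this stops being true. Deterministic policies cannot achieve it (Theorem 3). When many products share a fixed cost, randomized policies cannot achieve it either (Theorem 4). In the limit, a shared cost that is a vanishing fraction of the portfolio's value removes the whole benefit of splitting and randomizing. The worst-case values for long horizons, with shortages allowed, are as follows. Here $\alpha(\theta)\approx\sqrt{\theta/2}$ is the frictionless ratio.

| Setting | Regret per unit | Ratio for buying |
|---|---|---|
| One product, varying concave costs, randomized | $(M-m)/e$ | $\alpha(\theta)$ |
| One product, varying concave costs, deterministic | $(M-m)/2$ | $\sqrt\theta$ |
| Many products, constant shared cost, either kind of policy | $(M-m)/2$ | $\sqrt\theta$ |

For a seller, the shared cost raises the ratio from order $\log\theta$ to $\sqrt\theta$. Theorem 5 describes how this happens as the number of assets grows.

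Section 2 discusses earlier work and Section 3 sets up the model. Section 4 analyzes one unit and one period. Section 5 states the bounds and Section 6 concludes. All proofs are in the appendices.

## 2. Literature Review

El-Yaniv et al. (2001) solve one-way trading under the competitive ratio. They show that deterministic search, where everything is traded at once, has ratio $\sqrt\theta$. They also show that a policy that splits one batch can be simulated by a single trade at a random time. This disposes of a constant fixed cost for one batch, but it does not cover overlapping orders. Lorenz et al. (2009) treat the buying version. Wang et al. (2016) find the frictionless minimax regret, and Lan (2021) extends it to the adjustable regret criterion used below. Wang and Lan (2019) limit the number of trades, and Wang et al. (2023) use their result to bound the effect of a fixed cost.

The offline version of our problem is the lot-sizing model of Wagner and Whitin (1958), with storage limits and lost sales. Larsen and Wøhlk (2010) study real-time versions with deterministic demand and unknown prices. Their upper and lower bounds leave a gap when there is an order cost, and Dai et al. (2016) improve one of the upper bounds. Yang et al. (2020) obtain the optimal ratio $\alpha(\theta)$ for bounded storage and unknown demand, with linear prices and no holding cost. Other work allows concave revenues (Lin et al. (2019)) or switching costs (Lechowicz et al. (2023, 2025)). Those frictions keep the offline problem convex, whereas fixed costs do not. Wagner (2011) and Buchbinder et al. (2013) study online replenishment under demand uncertainty. We know of no earlier tight bound for lot sizing with fixed costs and adversarial prices.

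Our policy combines the shortest-path formulation of lot sizing (Eppen and Martin (1987)) with online primal-dual pricing (Buchbinder and Naor (2009)), and then rounds without loss. Lossless online rounding has been used for matching (Buchbinder et al. (2023)) and for rentals of equal duration (Nekouyan et al. (2025)). Both papers stress that it is impossible in general. The new step here is Lemma 2, which shows that our fractional solution can always be rounded.

For several products, the closest work is on online set packing (Emek et al. (2012)) and online covering with penalties (Fraigniaud et al. (2016)). The latter gives square-root bounds up to constant factors. Theorem 4 gives the exact constant, with one known fee. The two-candidate device behind Theorem 5 comes from lower bounds for online independent sets (Halldórsson et al. (2002)). The upper bound in Theorem 3 is a posted-price argument in the style of Feldman et al. (2015).

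## 3. Problem Description and The Model

### 3.1. Problem Description

In **Problem LS**, there are $T$ periods and the initial stock is zero. The cumulative demand through period $t$ is $Q_t$, with $Q_0=0$ and $Q_T=Q>0$. Goods are divisible. Stock left after period $t$ costs $h_t\ge0$ per unit and may not exceed $U_t\in[0,\infty]$, where $U_T=0$. These data and two numbers $0<m<M$ are known in advance.

At the start of period $t$, the buyer sees an ordering cost $C_t$. It is concave on $[0,\infty)$, with $C_t(0)=0$ and $C_t(x)\ge mx$. The main example is
$$C_t(x)=c_t1_{\{x>0\}}+p_tx,\qquad c_t\ge0,\quad p_t\ge m.$$
The buyer orders, and demand is served from stock as far as possible. Each unit short costs $M$, which represents a lost sale or an emergency supply with no fixed cost.

We speak of a *single batch* when all demand is due in period $T$ and there are no holding costs or earlier storage limits. This is the buying version of one-way trading. We also consider two variants.

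(i) **Problem NS** forbids shortages. Here $C_t(x)=c1_{\{x>0\}}+p_tx$, with a known constant $c>0$ and $p_t\in[m,M]$. Its single-batch case is the buying version of the model of Wang et al. (2023).

(ii) **Problem JF** has several products with a joint ordering cost. It is defined in Section 5.3.

Policies may be randomized. The adversary knows the policy but fixes the cost sequence without seeing its random choices. The offline buyer faces the same costs and constraints.

### 3.2. The Model

Label the units of demand by $u\in(0,Q]$. Unit $u$ is due in period $\delta(u)=\min\{t:Q_t\ge u\}$. Define the buyer's *reach* $X_t$ as $Q_{t-1}$ plus the stock just after ordering in period $t$, with $X_0=0$. That order buys the interval of units
$$I_t=(\max\{X_{t-1},Q_{t-1}\},\,X_t].$$
The reach never decreases, so the storage limits are equivalent to
$$X_t\le B_t:=\min_{s\ge t}(Q_s+U_s).$$
The units available in period $t$ therefore form the window $W_t=(Q_{t-1},B_t]$. Both ends are nondecreasing in $t$, and the units already bought form an initial segment of the window. Unit $u$ is available in $n(u)$ consecutive periods ending at $\delta(u)$, where $1\le n(u)\le T$.

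Normalize the costs by
$$K_t(x)=\frac{C_t(x)-mx}{M-m},\qquad H_t(u)=\frac{h_t+\dots+h_{\delta(u)-1}}{M-m}.$$
The function $K_t$ is nonnegative and concave on $[0,\infty)$, hence nondecreasing and subadditive. The function $H_t$ is nonnegative and nondecreasing. The *saving* from ordering an interval $I\subseteq W_t$ of length $|I|$ is
$$G_t(I)=|I|-K_t(|I|)-\int_I H_t(u)\,du. \tag{1}$$
A plan with total saving $S=\sum_tG_t(I_t)$ costs $MQ-(M-m)S$.

Let $S^*$ be the largest offline saving. For $\beta>0$, the adjustable regret of a policy is
$$D_\beta=\sup_{C_1,\dots,C_T}\big(\beta S^*-\mathbb E S\big). \tag{2}$$
The worst-case regret, or competitive difference, is $(M-m)D_1$. The policy has competitive ratio at most $\beta$ exactly when
$$(M-m)D_\beta\le(\beta-1)MQ. \tag{3}$$

The frictionless values are
$$R_n(\beta)=\beta\Big(1-\frac1{\beta n}\Big)_+^n,\qquad R_\infty(\beta)=\beta e^{-1/\beta},$$
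and $R_n$ is nondecreasing in $n$ with limit $R_\infty$. Let $\alpha=\alpha(\theta)>1$ be the unique root of
$$(1-1/\alpha)e^{1/\alpha}=1-1/\theta. \tag{4}$$
Equivalently, $(M-m)R_\infty(\alpha)=(\alpha-1)M$.

**Table 1: Main notation**

| Symbol | Description |
|---|---|
| $m,\ M,\ \theta$ | Lowest unit cost, shortage cost, and $M/m$ |
| $Q_t,\ Q$ | Cumulative and total demand |
| $W_t$ | Units that can be ordered in period $t$ |
| $\delta(u),\ n(u)$ | Due date of unit $u$, and its number of buying opportunities |
| $K_t,\ H_t,\ G_t$ | Normalized ordering cost, holding cost and saving |
| $S,\ S^*$ | Online and offline total savings |
| $D_\beta,\ R_n(\beta)$ | Adjustable regret, and its frictionless value per unit |

## 4. Preliminary Analysis of Problem LS

Fix $\beta>0$. For $z<1$ and $1\le n<\infty$, define
$$\psi_0(z)=0,\qquad \psi_n(z)=\Big(1-\frac{1-z}{\beta n}\Big)_+^n,\qquad \psi_\infty(z)=e^{-(1-z)/\beta}.$$
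For $z\ge1$, put $\psi_n(z)=z$ for all $0\le n\le\infty$. Then $\psi_n(z)$ is nondecreasing in both $z$ and $n$. The function $\Psi_n(z)=\int_0^z\psi_n$ is convex. Its subdifferential is $\partial\Psi_n(z)=\{\psi_n(z)\}$, except that $\partial\Psi_0(1)=[0,1]$.

In frictionless trading, $\psi_n(z)$ is the unit saving at which the buyer is willing to own a fraction $z$ when $n$ further periods remain. The first lemma restates the known guarantee of that rule.

**Lemma 1.** *Let $n\ge1$ and $0=z_0\le z_1\le\dots\le z_n\le1$. If $w_i\in\partial\Psi_{n-i}(z_i)$ for $1\le i\le n$, then*
$$\beta\max_iw_i-\sum_{i=1}^nw_i(z_i-z_{i-1})\le R_n(\beta).$$
*If instead $w_i=\psi_\infty(z_i)$ for all $i$, the same bound holds with $R_\infty(\beta)$.*

For $\beta=1$, the usual randomized form of this rule draws one threshold $\tau$ with density $1/\tau$ on $[1/e,1]$. Its natural extension places the order that maximizes $G_t(I)-\tau|I|$. This extension fails.

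For example, take one unit due at the end, no holding costs, and the single storage limit $U_1=1/4$. Let $K_1(x)=x/2$ and $K_2(x)=\frac12 1_{\{x>0\}}$, with no savings available later. A buyer with $\tau<1/2$ takes the first offer. The second then saves at most $1/3<\tau$ per unit and is declined. A buyer with $\tau>1/2$ declines both. Thus $S\le1/8$ almost surely, while $S^*\ge1/2$, and the regret exceeds $1/e$.

We therefore control the whole distribution of the inventory. Fix a period $t$ and adjacent intervals $L_1,\dots,L_N\subseteq W_t$, called *lots*, with lengths $\ell_k>0$ and indices $n_1\le\dots\le n_N$. Suppose the buyer owns a random initial segment of the lots. Let $z_k$ be the probability of owning lot $k$, so that $1\ge z_1\ge\dots\ge z_N\ge0$.

For $0\le i<j\le N$, write $G_{ij}=G_t(L_{i+1}\cup\dots\cup L_j)$. Consider the concave program
$$\max_{x\ge0}\ \sum_{i<j}G_{ij}x_{ij}-\sum_{k=1}^N\ell_k\Psi_{n_k}(z_k'),\qquad z_k'=z_k+\sum_{i<k\le j}x_{ij}. \tag{5}$$
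Since $\Psi_n$ grows quadratically, the maximizers form a nonempty compact set. Choose one that minimizes $\sum_kz_k'$.

Program (5) has no constraint requiring $z'$ to describe an inventory distribution. This is why its optimality conditions give a separate shadow price for each lot. The next lemma shows that the missing constraint holds automatically.

**Lemma 2.** *We have $1\ge z_1'\ge\dots\ge z_N'\ge0$. Moreover, there are $w_k\in\partial\Psi_{n_k}(z_k')$ such that*
$$G_{ij}\le\sum_{k=i+1}^j\ell_kw_k\quad\text{for all }i<j,\qquad\text{with equality if }x_{ij}>0. \tag{6}$$

To implement $x$, put $z_0=1$, $z_{N+1}=0$ and
$$\nu_k=z_k-z_{k+1}+\sum_{i<k}x_{ik},\qquad 0\le k\le N.$$
Start a walk at the number of lots actually owned. From state $k$, jump to $j>k$ with probability $x_{kj}/\nu_k$, and stop with the remaining probability. Stop also if $\nu_k=0$. Then place one order for all the lots crossed.

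**Lemma 3.** *The walk is well defined. After the order, lot $k$ is owned with probability $z_k'$. The expected saving of the order is at least $\sum_k\ell_kw_k(z_k'-z_k)$.*

## 5. The Upper and Lower Bounds

### 5.1. One product

The **flow policy** cuts $(0,Q]$ into lots at all the points $Q_s$ and $B_s$. In period $t$, it gives each lot of $W_t$ the index $n_k=\delta(u)-t$, where $u\in L_k$. It then solves (5) and orders by the walk above. The probabilities $z_k$ are computed from past costs alone, without conditioning on past random choices. Each program has $O(T^2)$ variables.

**Theorem 1.** *In Problem LS, for every $\beta>0$ and all demands, holding costs and storage limits, the flow policy satisfies*
$$D_\beta\le\int_0^QR_{n(u)}(\beta)\,du\le Q\,R_T(\beta).$$
*For a single batch, every randomized policy has $D_\beta\ge QR_T(\beta)$, even if all ordering costs are linear. If every order is known to carry the same fixed cost $c$, this lower bound falls by at most $\beta c/(M-m)$.*

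In the worst case over the data, the minimax value per unit is therefore exactly $R_T(\beta)$. For particular data with holding costs or partly overlapping windows, we claim only the upper bound.

**Corollary 1.** *(i) In Problem LS, the flow policy with $\beta=1$ has expected regret at most $(M-m)Q(1-1/T)^T$. With $\beta=\alpha(\theta)$, it has competitive ratio at most $\alpha(\theta)$.*

*(ii) Suppose there are no holding costs, the storage limit is a constant $U<\infty$, and stock may be left over at the end. Even if $T$ is unknown and each demand is revealed only at the start of its period, a randomized policy achieves*
$$\mathbb E[\mathrm{cost}]\le\alpha(\theta)\,(\mathrm{offline\ cost}+MU).$$

Part (ii) extends the optimal ratio of Yang et al. (2020), in their model without rate constraints, from linear prices to all concave ordering costs.

### 5.2. No shortages

In Problem NS, even a tiny shortfall forces an order and its fixed cost. We handle this by grouping demand into blocks and applying the flow policy to whole blocks.

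**Theorem 2.** *For all data of Problem NS, there is a randomized policy with competitive ratio at most*
$$\sqrt{\theta/2}+2(\theta/2)^{1/4}+9/2.$$
*No ratio below $\alpha(\theta)\ge\sqrt{\theta/2}$ can be guaranteed for all data. There is also a deterministic policy with ratio at most $\sqrt\theta+2\theta^{1/4}+4$.*

This determines the leading term of the worst-case randomized ratio for a discrete-time version of the problem of Larsen and Wøhlk (2010). Order costs, holding costs and storage limits may all be present together.

### 5.3. Deterministic policies and joint fixed costs

Problem JF has $d$ products, each with its own demands, holding costs and storage limits. They share $m$ and $M$, and $Q$ is their total demand. An order $x\in\mathbb R_+^d$ costs $m\sum_ix_i+(M-m)K_t(x)$. The function $K_t$ is nondecreasing, subadditive and lower semicontinuous, with $K_t(0)=0$. Savings and regret are defined as in (1) and (2). Problem LS is a special case.

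The *reservation policy with threshold $\tau$* places, in each period, a feasible order that maximizes its saving minus $\tau$ times its volume.

**Theorem 3.** *In Problem JF, the reservation policy with $\tau=\beta/(1+\beta)$ satisfies*
$$D_\beta\le Q\,\frac{\beta^2}{1+\beta}.$$
*No deterministic policy does better for a single batch in Problem LS with $T\ge2$, where the fixed cost may vary over time.*

This gives regret $(M-m)Q/2$ for $\beta=1$. By (3), it gives ratio $\sqrt\theta$ for $\beta=\sqrt\theta$.

In the *portfolio case*, each product is a single batch of one unit. An order costs $c1_{\{x\ne0\}}+\sum_ip_{ti}x_i$, where $p_{ti}\in[m,M]$ and $c$ is a known constant. Put $\gamma=c/(M-m)$.

**Theorem 4.** *For all $\beta,\varepsilon>0$ there is a constant $\Lambda$ with the following property. In the portfolio case, if*
$$\gamma\ge\Lambda,\qquad d\ge\Lambda\gamma,\qquad T\ge\Lambda d/\gamma,$$
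*then every randomized policy has*
$$D_\beta\ge d\Big(\frac{\beta^2}{1+\beta}-\varepsilon\Big).$$

Thus, as $\gamma$, $d/\gamma$ and $T\gamma/d$ tend to infinity, the minimax regret per unit tends to $(M-m)/2$. For fixed $\theta$, the optimal ratio tends to $\sqrt\theta$. Requiring a final order for all remaining units, as in Wang et al. (2023), costs at most one more fee and does not change these limits.

Some conditions on $\gamma$ and $T$ are needed. Running the flow policy separately for each product and ignoring the fee gives $D_\beta\le dR_T(\beta)+\gamma\min\{d,T\}$.

Finally, consider the selling version of the portfolio case. The trader holds one unit of each of $d$ assets and pays $c$ in every period with a sale. Unsold units are salvaged at $m$ without a fee. Reflecting prices turns this into the buying problem, with revenue $md+(M-m)S$. A ratio $\rho$ is achieved exactly when $(M-m)D_{1/\rho}\le(1-1/\rho)md$, so Theorems 3 and 4 again give the limit $\sqrt\theta$.

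Let $\rho(d,\theta)$ be the supremum, over $c$ and $T$, of the optimal randomized selling ratio.

**Theorem 5.** *For $d\le\theta\le d\,2^{\sqrt d}$,*
$$\rho(d,\theta)=\Theta\big(\sqrt d\,\log(2\theta/d)\big),$$
*with absolute constants. The upper bound holds for all $\theta\ge d$.*

## 6. Conclusions and Extensions

For one product with lost sales, concave ordering costs do not worsen the best worst-case guarantee of a randomized buyer. The reason is that inventory is one-dimensional. Concavity makes earlier units at least as attractive as later ones, so the fractional orders always describe an inventory distribution. With many products, orders can overlap in incompatible ways. In the regime of Theorem 4, a single reservation price is then asymptotically as good as any policy.

Several questions remain open. One is the exact value for a given constant fee and given partly overlapping windows. Another is the best deterministic coefficient of $\sqrt\theta$ in Problem NS, which Theorem 2 places between $1/\sqrt2$ and $1$. We also do not know whether Theorem 1 extends to two products with a joint fixed cost, or to backlogged demand.

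## Appendix A. Proof of Lemma 1.

We first show that, for $0\le r\le\infty$, $0\le z\le z'\le1$ and $w\in\partial\Psi_r(z')$,
$$\beta w-w(z'-z)\le\beta\psi_{r+1}(z), \tag{A.1}$$
where $\infty+1=\infty$. Put $b=1-(z'-z)/\beta$. The left side is $\beta wb$, so we may assume $w,b>0$.

- If $r=0$, then $z'=1$ and $w\le1$. Hence $wb\le b=\psi_1(z)$.
- If $1\le r<\infty$, then $w=a^r$ with $a=1-(1-z')/(\beta r)>0$. The arithmetic-geometric mean inequality gives $a^rb\le\big(\frac{ra+b}{r+1}\big)^{r+1}=\psi_{r+1}(z)$.
- If $r=\infty$, then $wb\le we^{-(z'-z)/\beta}=\psi_\infty(z)$.

Set $w_0=\psi_n(0)$ in the first case of the lemma and $w_0=\psi_\infty(0)$ in the second. By (A.1),
$$\beta w_i-w_i(z_i-z_{i-1})\le\beta w_{i-1}.$$
Sum up to an index at which $w_i$ is largest. The remaining terms $w_i(z_i-z_{i-1})$ are nonnegative, and $\beta w_0$ is the claimed bound. ∎

## Appendix B. Proof of Lemma 2.

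The functions $\Psi_n$ are finite and convex on $\mathbb R$. The subgradient optimality conditions for (5) are therefore exactly (6).

Put $z_0=z_0'=1$, and suppose that $z_k'>z_{k-1}'$ for some $k\ge1$. Since $z_k\le z_{k-1}$, an interval with positive weight must start at lot $k$. That is, $x_{k-1,j}>0$ for some $j\ge k$.

Let $\bar H_i$ be the mean of $H_t$ on $L_i$. Put $\lambda=\ell_{k+1}+\dots+\ell_j$ and $G_{kk}=0$. The marginal saving per unit of the first lot in this interval is
$$\mu=\frac{G_{k-1,j}-G_{kj}}{\ell_k}=1-\bar H_k-\frac{K_t(\lambda+\ell_k)-K_t(\lambda)}{\ell_k}\le1.$$
We claim that
$$\psi_{n_k}(\zeta)\ge\mu\qquad\text{for all }\zeta>z_{k-1}'. \tag{B.1}$$
For $k=1$, this holds because $\psi_{n_1}(\zeta)=\zeta>1$.

For $k\ge2$, subtract the equality in (6) for $(k-1,j)$ from the inequality for $(k-2,j)$. This gives
$$w_{k-1}\ge1-\bar H_{k-1}-\frac{K_t(\lambda+\ell_k+\ell_{k-1})-K_t(\lambda+\ell_k)}{\ell_{k-1}}\ge\mu.$$
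The last step uses $\bar H_{k-1}\le\bar H_k$ and the concavity of $K_t$. Since $n_k\ge n_{k-1}$, we have $\psi_{n_k}(\zeta)\ge\psi_{n_{k-1}}(\zeta)\ge w_{k-1}$. This proves (B.1).

Now take $0<\epsilon<\min\{x_{k-1,j},\,z_k'-z_{k-1}'\}$. Move weight $\epsilon$ from $x_{k-1,j}$ to $x_{kj}$, or discard it if $j=k$. This lowers $z_k'$ by $\epsilon$ and leaves every other $z_i'$ unchanged. By (B.1), the objective changes by
$$\ell_k\int_{z_k'-\epsilon}^{z_k'}\big(\psi_{n_k}(\zeta)-\mu\big)\,d\zeta\ge0.$$
We obtain a maximizer with smaller $\sum_iz_i'$, a contradiction. ∎

## Appendix C. Proof of Lemma 3.

Put $z_0'=1$ and $z_{N+1}'=0$. The definition of $z'$ and Lemma 2 give
$$\nu_k-\sum_{j>k}x_{kj}=z_k'-z_{k+1}'\ge0.$$
Hence the jump probabilities from each state sum to at most one.

The walk starts at $k$ with probability $z_k-z_{k+1}$. By induction on $k$, it visits $k$ with probability $\nu_k$ and jumps from $k$ to $j$ with probability $x_{kj}$. It therefore stops at $k$ with probability $z_k'-z_{k+1}'$. This gives the stated ownership probabilities.

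Since $K_t$ is subadditive, the combined order saves at least the sum of $G_{ij}$ over the jumps. By the equalities in (6), its expected saving is at least
$$\sum_{i<j}x_{ij}G_{ij}=\sum_{i<j}x_{ij}\sum_{k=i+1}^j\ell_kw_k=\sum_k\ell_kw_k(z_k'-z_k).\qquad∎$$

## Appendix D. Proofs of Theorem 1 and Corollary 1.

*Upper bound.* Fix the cost sequence. Let $z_t(u)$ be the probability that unit $u$ has been bought by the end of period $t$. For $u\in W_t$, let $w_t(u)\ge0$ be the shadow price of its lot. The owned lots always form an initial segment of the window, and $\delta(u)-t$ is nondecreasing in $u$. Thus Lemmas 2 and 3 apply in every period, and
$$\mathbb ES\ge\int_0^Q\sum_{t:\,u\in W_t}w_t(u)\big(z_t(u)-z_{t-1}(u)\big)\,du. \tag{D.1}$$

Inequality (6) extends to every interval $(a,b]\subseteq W_t$. To see this, let $a$ and $b$ each range over the closure of one lot, subject to $a\le b$. Both $H_t$ and $w_t$ are constant on lots. On this polygon, $G_t((a,b])-\int_a^bw_t$ is therefore an affine function minus $K_t(b-a)$, so it is convex. At each vertex, $a$ and $b$ are lot endpoints and the value is at most zero.

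The offline orders $I_t^*$ are disjoint intervals. Hence
$$S^*\le\sum_t\int_{I_t^*}w_t(u)\,du\le\int_0^Q\max_{t:\,u\in W_t}w_t(u)\,du. \tag{D.2}$$
In the $i$th period in which $u$ is available, its index is $n(u)-i$. Apply Lemma 1 to each $u$ and combine (D.1) with (D.2).

*Lower bound.* If $\beta T\le1$, then $R_T(\beta)=0$ and the constant price $M$ suffices. Otherwise put $a=1-1/(\beta T)$, and draw $J\in\{1,\dots,T\}$ with $\Pr(J\ge t)=a^{t-1}$. Offer the unit saving $v_t=a^{T-t}$ for $t\le J$, and zero afterwards.

Fix the policy's random choices, and let $x_t$ be its orders when $J=T$. Then
$$\mathbb ES\le\sum_ta^{t-1}v_tx_t\le Qa^{T-1}.$$
With $v_0=0$, we also have
$$\mathbb ES^*=Q\sum_ta^{t-1}(v_t-v_{t-1})=Qa^{T-1}\big(1+(T-1)(1-a)\big).$$
Thus $\beta\,\mathbb ES^*-\mathbb ES\ge Qa^{T-1}(\beta-1/T)=QR_T(\beta)$. Averaging over the policy's random choices proves the bound. A fixed cost $c$ cannot raise the saving of any order, and it lowers $S^*$ by at most $c/(M-m)$.

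*Corollary 1.* Part (i) follows from Theorem 1, (3) and (4).

For (ii), use the units $(0,Q+U]$ and the windows $W_t=(Q_{t-1},Q_t+U]$. In period $t$, cut $W_t$ at the points $Q_s+U$ with $s<t$, and set every index to $\infty$. This needs no future information. The argument above, with $\beta=\alpha$ and the second part of Lemma 1, gives
$$\alpha S^\circ-\mathbb ES\le(Q+U)R_\infty(\alpha),$$
where $S^\circ$ is the saving of an optimal offline plan. The online cost is at most $M(Q+U)-(M-m)S$. The offline cost is at least $MQ-(M-m)S^\circ$. Now use (4). ∎

## Appendix E. Proof of Theorem 2.

Write $\mathrm{OPT}$ for the offline cost and $\hat H_t=(M-m)H_t$. Fix $\kappa>0$, and put
$$V=\kappa c/M,\qquad M'=M+2c/V=M(1+2/\kappa).$$

*Step 1: blocks.* Set $b_0=0$. Given $b_{i-1}<Q$, let $t_i=\min\{t:Q_t>b_{i-1}\}$. Let $b_i$ be the largest $b\le\min\{b_{i-1}+V,\,B_{t_i}\}$ such that $\int_{b_{i-1}}^b\hat H_{t_i}\le c$. Block $i$ is $(b_{i-1},b_i]$. Call it *short* if its length $\ell_i$ is less than $V$.

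Units due at $t_i$ have no holding cost, so $b_i\ge\min\{b_{i-1}+V,\,Q_{t_i}\}$. A short block that is not the last thus has $t_{i+1}>t_i$. In particular, there are finitely many blocks.

There are at most $\mathrm{OPT}/c$ short blocks. Indeed, take a short block $i$ that is not the last. If the offline plan orders in $(t_i,t_{i+1}]$, charge the block to that fixed cost. Otherwise the offline reach at time $t_i$ is at least $Q_{t_{i+1}}>b_i$. Then $b_i<B_{t_i}$, so the block ended because its holding cost reached $c$. The offline plan pays at least this much to hold these units, and we charge the block to that cost. Charge the last block to the first offline order, which occurs by period $t_1$. No cost is charged twice.

*Step 2: an auxiliary problem.* Allow shortages at unit cost $M'$, and order only whole blocks contained in $W_t$. These blocks form a consecutive run whose ends move to the right. Block $i$ is available for the last time in period $t_i$.

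We construct a policy, a ratio $\rho$ and numbers $y_i$ with three properties:

(a) the expected auxiliary cost is at most $\rho\sum_i\ell_iy_i$;

(b) $0\le y_i\le M'/\rho$;

(c) for every run of blocks in $W_t$, the sum of $\ell_iy_i$ is at most the cost of ordering that run in period $t$ and holding it.

For the randomized policy, normalize with $M'$ in place of $M$. Apply (5) and the walk to the available blocks, with all indices $\infty$ and $\beta=\rho=\alpha(M'/m)$. Let $\bar w_i\in[e^{-1/\rho},1]$ be the largest shadow price of block $i$, and put $y_i=M'-(M'-m)\bar w_i$. Lemmas 1 and 3 give
$$\mathbb ES\ge\sum_i\ell_i\big(\rho\bar w_i-R_\infty(\rho)\big).$$
Since $(M'-m)\rho e^{-1/\rho}=(\rho-1)M'$, properties (a) and (b) follow. Property (c) follows from (6).

For the deterministic policy, put $\rho=\sqrt{M'/m}$. Define the surplus of an available block as $\ell_i(\rho m-p_t)$ minus its holding cost. The unbought blocks of positive surplus form an initial segment of the available unbought blocks. Order them if their total surplus exceeds $c$.

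Put $y_i=m$ if block $i$ is ever bought, and $y_i=\rho m$ otherwise. Every order costs at most $\rho m$ per unit, and shortages cost $M'=\rho^2m$ per unit. This gives (a) and (b). After each period, the available unbought blocks have total positive surplus at most $c$, while bought blocks have $y_i\le p_t$. This gives (c).

*Step 3: the actual policy.* Follow the auxiliary policy, and also order block $i$ in period $t_i$ if it is still unbought. The owned units then form an initial interval with $Q_t\le X_t\le B_t$, so the plan is feasible. The extra order costs at most $M\ell_i+2c$, including holding. This equals $M'\ell_i$ unless the block is short. By Step 1,
$$\mathbb E[\mathrm{cost}]\le\rho\sum_i\ell_iy_i+2\,\mathrm{OPT}.$$

The offline orders partition $(0,Q]$ into at most $\mathrm{OPT}/c$ intervals. By (c), the blocks contained in these intervals contribute at most $\mathrm{OPT}$ to $\sum_i\ell_iy_i$. At most $\mathrm{OPT}/c$ other blocks cross a boundary. By (b), each contributes at most $VM'/\rho=(\kappa+2)c/\rho$. Hence
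$$\mathbb E[\mathrm{cost}]\le(\rho+\kappa+4)\,\mathrm{OPT}. \tag{E.1}$$

*Step 4: constants.* With $x=1/\alpha(\theta)$, equation (4) reads $1/\theta=\int_0^xse^s\,ds$. Thus $x^2/2\le1/\theta\le e^xx^2/2$. Using $e^{-x/2}\ge1-x/2$, we get
$$\sqrt{\theta/2}\le\alpha(\theta)\le\sqrt{\theta/2}+1/2.$$
Also $\sqrt{M'/m}\le\sqrt\theta\,(1+1/\kappa)$. In (E.1), take $\kappa=(\theta/2)^{1/4}$ for the randomized policy and $\kappa=\theta^{1/4}$ for the deterministic one.

For the lower bound, use the single-batch distribution of Appendix D. A ratio $\beta$ requires
$$(M-m)QR_T(\beta)-\beta c\le(\beta-1)MQ.$$
Letting $Q,T\to\infty$ gives $\beta\ge\alpha(\theta)$. ∎

## Appendix F. Proof of Theorem 3.

Extend (1) to measurable sets of available units by applying $K_t$ to the vector of their volumes. The policy's maximum exists by compactness and semicontinuity. Let $Y$ be the set of all units it buys. The empty order is always feasible, so $S\ge\tau|Y|$.

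Let $I_t^*$ be the offline order in period $t$, and put $A=I_t^*\setminus Y$. The units of $A$ are available in period $t$ and remain unbought. The policy could therefore have enlarged its order by the same volume of each product. It would receive the earliest unbought units, whose holding cost is no larger than that of $A$. Subadditivity and the optimality of its order imply $G_t(A)\le\tau|A|$. Since $K_t$ is nondecreasing and $H_t\ge0$,
$$G_t(I_t^*)\le\tau|I_t^*\setminus Y|+|I_t^*\cap Y|. \tag{F.1}$$
This holds for every $\tau\ge0$. Summing over $t$ gives $S^*\le\tau(Q-|Y|)+|Y|$. For $\tau=\beta/(1+\beta)$ we have $\beta-\tau=\beta\tau$, so $\beta S^*-S\le\beta\tau Q$.

For the lower bound, offer $K_1(x)=(1-\tau)Q\,1_{\{x>0\}}$. If the deterministic policy does not order, let $K_t(x)=x$ afterwards. Then $S^*=\tau Q$ and $S=0$. If it orders, let $K_t=0$ afterwards. Then $S^*=Q$ and $S\le\tau Q$. In both cases $\beta S^*-S\ge\beta\tau Q$. ∎

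## Appendix G. Proof of Theorem 4.

Put $\tau=\beta/(1+\beta)$ and fix an integer $L\ge2$. For $1\le l\le L$, let
$$\sigma_l=\frac{L-l+1}{L},\qquad f_l=\frac{\sigma_l^\beta}{1+\beta},\qquad s_l=\lfloor\gamma/f_l\rfloor.$$
If $\Lambda$ is large enough in terms of $L$ and $\beta$, then
$$\gamma/2\le s_l\le d/L^3,\qquad f_l\le\gamma/s_l\le f_l+1/L,\qquad T\ge2L^2d/\gamma.$$

*The prices.* To *offer* a set means to price its products at $m$, and all others at $M$, for one period. There are $L$ phases. Phase $l$ starts with all products in a *pool*. While the pool has at least $d/L$ products, play the following round.

1. Draw $L$ disjoint subsets of the pool, each of size $s_l$, uniformly at random.
2. Offer them in turn.
3. Choose one of them uniformly at random, *mark* it, and remove it from the pool.

A phase has at most $d/s_l$ rounds, so the whole sequence fits into $T$ periods. Independently draw $J$ uniformly from $\{1,\dots,L\}$, and replace all prices after phase $J$ by $M$. Phase $l$ is then reached with probability $\sigma_l$.

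*Offline saving.* The marked sets of phase $J$ are disjoint and cover at least $(1-1/L)d$ products. Buying them gives
$$\mathbb ES^*\ge d\Big(1-\frac1L\Big)\Big(1-\frac1L-\frac1L\sum_lf_l\Big). \tag{G.1}$$
As $L\to\infty$, the coefficient of $d$ tends to $1-(1+\beta)^{-2}$.

*Online saving.* Fix the policy's random choices and run it on all $L$ phases. Let $k_t$ be the volume it buys from the set offered in period $t$, and let $l(t)$ be the phase. Then $\sum_tk_t\le d$ and
$$\mathbb ES\le\mathbb E\sum_t\sigma_{l(t)}(k_t-\gamma)_+. \tag{G.2}$$

On $[0,1]$, define $g(q)=\tau q^{1/\beta}$ and $\Gamma(q)=\int_0^qg=\tau^2q^{1+1/\beta}$. The function $\Gamma$ is convex, increasing and 1-Lipschitz. The expression $\sigma\big(1-\frac{\sigma^\beta}{(1+\beta)q}\big)$ is largest at $\sigma=q^{1/\beta}$. Therefore
$$\sigma_l(1-f_l/q)_+\le g(q)\qquad(0<q\le1). \tag{G.3}$$
Let $\omega_L$ be the largest change of $g$ over an interval of length $1/L$.

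Let $y_i\in[0,1]$ be one minus the amount of product $i$ bought so far at price $m$. The *cells* are the pool and the marked sets of the current phase. Define
$$\Phi=\sum_{\text{cells }A}|A|\;\Gamma\Big(\frac1{|A|}\sum_{i\in A}y_i\Big).$$
Initially $\Phi=\tau^2d$, and always $\Phi\ge0$. By convexity, merging the cells between phases does not increase $\Phi$.

Consider a round of phase $l$, and condition on the past. Let $s=s_l$, let $r$ be the pool size, and let $q$ be the mean of $y$ on the pool. If $q=0$, the round contributes nothing to (G.2) and leaves $\Phi$ unchanged. Assume $q>0$.

Let $u_j$ be the sum of $y$ over the $j$th offered set at the start of the round, and put $e_j=|u_j-sq|$. Each set is a uniform sample without replacement, so $\mathbb Ee_j\le\sqrt s$. Write $k_j\le u_j$ for the volume bought from that set, and put $k=\sum_jk_j$. Then $k\le Ls\le r/L$.

We have $k_j\le\min\{k_j,sq\}+e_j$ and $\gamma\ge f_ls\ge f_l\min\{k_j,sq\}/q$. Hence $(k_j-\gamma)_+\le k_j(1-f_l/q)_++e_j$. By (G.3), the round contributes at most
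$$k\,g(q)+\sum_je_j$$
to the sum in (G.2).

The purchases lower the pool mean to $q'=q-k/r\ge q-1/L$. They therefore lower $\Phi$ by at least $k\,g(q')\ge k(g(q)-\omega_L)$.

Marking set $j$ splits the pool into two cells. At most one has a mean above $q'$, so $\Phi$ rises by at most
$$|u_j-k_j-sq'|\le e_j+k_j+sk/r.$$
The marked set is chosen after the purchases. The mean of this bound over that choice is at most $\frac1L\sum_je_j+2k/L$.

Thus the round's contribution plus the change in $\Phi$ has expectation at most $(\omega_L+2/L)\,\mathbb Ek+2L\sqrt s$. Summing over all rounds gives
$$\mathbb ES\le d\Big(\tau^2+\omega_L+\frac2L+2L^2\sqrt{2/\gamma}\Big). \tag{G.4}$$

Choose $L$ large, and then $\Lambda$ large. Since
$$\beta\big(1-(1+\beta)^{-2}\big)-\tau^2=\frac{\beta^2}{1+\beta},$$
(G.1) and (G.4) give the claimed bound on average over the price sequences and the policy's random choices. It therefore holds for some fixed price sequence. ∎

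## Appendix H. Proof of Theorem 5.

Scale so that $m=1$. Selling amounts $x_i$ in period $t$ has *gain* $\sum_i(p_{ti}-1)x_i-c$. Revenue is $d$ plus the total gain.

*Upper bound.* Put $k=\sqrt d$ and $L=\lceil\log_2(2\theta/d)\rceil$. Once the selling periods are fixed, the offline problem is linear. Some optimal plan therefore sells disjoint sets $A_j$ of whole assets, with gains $g_j>0$. Call $g_j/|A_j|$ the *density* of $A_j$.

Let $P(v)$ be the reservation policy that maximizes gain minus $v$ times volume. It can be chosen to sell whole assets. If it sells the set $Y$ overall, it gains at least $v|Y|$. After rescaling, (F.1) gives
$$g_j\le v|A_j\setminus Y|+\theta|A_j\cap Y|. \tag{H.1}$$
Let $F(v)$ sell everything in the first period, if any, in which this gains at least $v$. Both policies have nonnegative gain. We bound the offline gain class by class.

- Sets of density at most $k$ contribute at most $kd$.
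- For sets of density above $2\theta/k$, apply (H.1) with $v=\theta/k$. It gives $g_j\le2\theta|A_j\cap Y|$. Their total is at most $2k$ times the gain of $P(\theta/k)$.
- Every other set has density in $(v,2v]$ for some $v=2^ik$ with $0\le i<L$. Fix this $v$. The sets of size at least $k$ contribute at most $2vd$. If one exists, $F(vk)$ gains at least $vk$, so they contribute at most $2k$ times its gain. Each smaller set gains at most $2vk$ and, by (H.1), meets the set $Y$ sold by $P(v)$. There are at most $|Y|$ such sets, so they contribute at most $2k$ times the gain of $P(v)$.

Choose uniformly among these $2L+1$ policies. The offline revenue is at most
$$(k+1)d+2k(2L+1)\,\mathbb E[\text{gain}],$$
so the ratio is at most $2k(2L+1)$.

*Lower bound.* For $d<8$, the stated range of $\theta$ is bounded and $\rho\ge1$ suffices. Otherwise choose a prime $k$ with $\sqrt{d/8}\le k\le\sqrt{d/2}$, and put
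$$L=\min\{k,\lfloor\log_2(2\theta/d)\rfloor\}.$$
In the stated range, $L=\Theta(\log(2\theta/d))$.

Use $k^2$ assets labeled by the points of the plane $\mathbb F_k^2$. Use $k(k-1)$ further assets labeled $(j,b,i)$, where $1\le j<i\le k$ and $b\in\{0,1\}$.

There are $L$ phases of $k$ rounds each. In round $j$ of phase $l$, two bundles are offered in turn, one for each $b\in\{0,1\}$:
$$\{\text{points of the $j$th line of slope }l\}\ \cup\ \{(j,b,i):i>j\}\ \cup\ \{(i,1-b_i,j):i<j\}.$$
Here $b_i$ is a fair bit drawn after round $i$ of the current phase. Call the bundle with $b=b_j$ *good* and the other one *bad*.

Every bundle has size $s=2k-1$, and the $k$ good bundles of a phase are pairwise disjoint. The two bundles of a round share a line. Bundles from different phases also meet, because their lines do. Finally, the bad bundle of round $j$ shares the asset $(j,1-b_j,i)$ with both bundles of each later round $i$ in its phase. A bad bundle thus meets every later bundle.

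Put $c=s(\theta-1)/2$ and $g_l=2^{l-1}d/8$. Then $g_l\le\theta/8\le(\theta-1)/4$. When a bundle of phase $l$ is offered, price its assets at $1+a_l$, where
$$a_l=(c+g_l)/s\in[(\theta-1)/2,\ \theta-1].$$
Price all other assets at $1$. Selling the whole bundle gains $g_l$.

A sale with positive gain must take more than $s-g_l/a_l\ge s-1/2$ units of the bundle, and hence more than half of each of its assets. Profitable sales must therefore use disjoint bundles. Given the past, each profitable sale uses a bad bundle with probability $1/2$, and is then the last. So the expected number of profitable sales is at most two.

Independently draw a last phase $J\le L$ with $\Pr(J\ge l)=2^{1-l}$, and set all later prices to $1$. Since $2^{1-l}g_l=d/8$, every policy has expected revenue at most $d+2\cdot d/8=5d/4$. The offline trader can sell the good bundles of phase $J$, for an expected gain of $k\,\mathbb Eg_J\ge kLd/16$. Hence
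$$\rho(d,\theta)\ge kL/20.\qquad∎$$
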